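# On the bias and variance of semiparametric count regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Abdous, Kokonendji and Senga Kiessé (2012) gives the bias and variance of a discrete kernel regression estimator with an estimated parametric start. We derive both from one exact identity and three elementary estimates. We assume a square-integrable bound on the corrected responses and their Taylor remainder, and a parameter estimate with bias and mean squared error $O(1/n)$. The proof covers every dimension, every kernel allowed in that paper and every bandwidth sequence tending to zero. The variance formula is obtained as published. The published bias formula is false in general. We prove a corrected one, with remainder $O(1/n)$, and determine when the two agree.

*Key words:* Asymptotic bias and variance, Discrete associated kernel, Nadaraya–Watson estimator, Parametric start.

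*MSC:* 62G08, 62G20

## 1 Introduction

Consider independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)\in\mathbb N^d\times\mathbb R$ with

$$Y=m(X)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\qquad \mathbb E\epsilon^2<\infty .$$

One may estimate $m$ by fitting a parametric start $r(\cdot;\beta)$ and smoothing the ratio $m/r$. For continuous regressors, see Hjort and Glad (1995) and Glad (1998). Abdous, Kokonendji and Senga Kiessé (2012), hereafter AKS, treat count regressors, building on Kokonendji et al. (2009). Asymptotic normality is studied by Senga Kiessé and Rivoire (2011) and Djerroud et al. (2020). For categorical regressors without a start, see Ouyang et al. (2009).

The main result of AKS is their Theorem 3, and theirs is the only argument for it that we know. It expands the estimator into three random ratios, expands each ratio again, and treats the resulting means, variances and covariances. We replace this with a single identity and two observations. Data with $X_i=x$ are unaffected by the start, and all other data have vanishing kernel weight. The identity is the classical device for removing a random denominator, used for example by Härdle and Marron (1985). The only non-elementary tool in the main proof is Hoeffding's inequality.

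Our statement differs from the published one in two ways.

- **The bias term is corrected.** The published term is wrong even for the triangular kernels used by AKS. Under our hypotheses, the corrected formula yields the published one whenever the latter is true.
- **Regularity conditions are stated.** The proof in AKS uses integrability, smoothness in $\beta$ and moment bounds for $\widehat\beta$ that their theorem does not list. Examples below show that conditions on integrability and on $\widehat\beta$ cannot be omitted.

Sections 2 and 3 state the results for the nonparametric and semiparametric estimators. Section 4 applies them to triangular kernels and to the published bias formula. Section 5 contains the proofs; the main one is all in Section 5.1.

## 2 Nonparametric count regression estimator

We take $d=1$ except in Section 3.3. Let $f$ be the probability mass function (p.m.f.) of $X$. Throughout, $x$ is a fixed point with $f(x)>0$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$, and $h=h(n)\to0$ at an arbitrary rate.

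A *discrete associated kernel* $K_{x,h}$ is the p.m.f. of an integer-valued variable $\mathcal K_{x,h}$. Its support $S_x$ contains $x$ and is the same for all $h$, and

$$\mathbb E\,\mathcal K_{x,h}\to x,\qquad v_h:=\operatorname{Var}(\mathcal K_{x,h})\to0\qquad(h\to0).$$

Markov's inequality gives the only consequence that we need, which AKS also note: for all $z$,

$$|K_{x,h}(z)-\mathbf 1\{z=x\}|\le\delta_h:=\Pr(\mathcal K_{x,h}\ne x)\le\mathbb E(\mathcal K_{x,h}-x)^2\to0. \tag{1}$$

The Nadaraya–Watson estimator is

$$\widetilde m_n(x)=\frac{\sum_i K_{x,h}(X_i)Y_i}{\sum_i K_{x,h}(X_i)} .$$

All our estimators are set to $0$ when this denominator vanishes.

**Theorem 1.** *If $\mathbb E(Y^2\mathbf 1\{X\in S_x\})<\infty$, then*

$$\operatorname{Bias}\{\widetilde m_n(x)\}=\frac{\sum_z K_{x,h}(z)f(z)\{m(z)-m(x)\}}{\sum_zK_{x,h}(z)f(z)}+O\Big(\frac1n\Big),$$

$$\operatorname{Var}\{\widetilde m_n(x)\}=\frac{\sigma^2(x)}{nf(x)}\{\Pr(\mathcal K_{x,h}=x)\}^2+o\Big(\frac1n\Big).$$

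The moment condition is automatic when $S_x$ is finite, but it cannot be deleted in general. Take $S_x=\mathbb N$, $X$ geometric and $Y=e^{X^2}$. For every $z$, the estimator equals $e^{z^2}$ with probability at least $f(z)^n$, so its mean is infinite.

## 3 Semiparametric count regression estimator

Let $r(\cdot;\beta)$, $\beta\in\mathcal B\subset\mathbb R^p$, be functions with no zero on $S_x\cap\mathbb N$. Define the *corrected response*

$$T(\beta)=Y\,\frac{r(x;\beta)}{r(X;\beta)}\quad\text{if }X\in S_x,\qquad T(\beta)=0\quad\text{otherwise},$$

and let $T_i(\beta)$ be its value at $(X_i,Y_i)$. Then

$$T_i(\beta)=Y_i\quad\text{for every }\beta\text{ when }X_i=x. \tag{2}$$

Fix $\beta_0\in\mathcal B$ and put $r_0=r(\cdot;\beta_0)$, $\omega=m/r_0$ and

$$b_h(x)=r_0(x)\,\frac{\sum_zK_{x,h}(z)f(z)\{\omega(z)-\omega(x)\}}{\sum_zK_{x,h}(z)f(z)} . \tag{3}$$

### 3.1 Known parametric start

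With the start $r_0$, the estimator is

$$\widehat m^0_n(x)=\frac{\sum_iK_{x,h}(X_i)T_i(\beta_0)}{\sum_iK_{x,h}(X_i)}.$$

**Theorem 2.** *If $\mathbb E\,T(\beta_0)^2<\infty$, then $\widehat m_n^0(x)$ has bias $b_h(x)+O(1/n)$, and its variance has the expansion of Theorem 1.*

### 3.2 Unknown parametric start

For an estimate $\widehat\beta\in\mathcal B$, which may depend on the whole sample, the estimator of AKS is

$$\widehat m_n(x)=\frac{\sum_iK_{x,h}(X_i)T_i(\widehat\beta)}{\sum_iK_{x,h}(X_i)} .$$

We use two conditions.

**(C1)** There are functions $H\in\mathbb R$ and $\dot T\in\mathbb R^p$ of $(X,Y)$ with $\mathbb EH^2<\infty$ and $|\dot T|\le H$ such that, for all $\beta\in\mathcal B$,

$$|T(\beta)|\le H,\qquad |T(\beta)-T(\beta_0)-\dot T^\top(\beta-\beta_0)|\le H|\beta-\beta_0|^2 .$$

**(C2)** $\mathbb E(\widehat\beta-\beta_0)=O(1/n)$ and $\mathbb E|\widehat\beta-\beta_0|^2=O(1/n)$.

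For finite $S_x$, (C1) holds if the ratios $r(x;\beta)/r(z;\beta)$ are bounded on $\mathcal B$ and twice continuously differentiable near $\beta_0$. One takes $H=C|Y|\mathbf 1\{X\in S_x\}$.

Condition (C2) replaces the influence function expansion (23) of AKS. It follows from that expansion when the remainder has mean and mean square $O(1/n)$. AKS assume a stronger bound on the mean, and they discard the remainder in second moments. They take $\beta_0$ to be a Kullback–Leibler best approximant, whereas any $\beta_0$ satisfying the two conditions is allowed here.

**Theorem 3.** *Let $f(x)>0$, let $K_{x,h}$ be a discrete associated kernel, and let $h=h(n)\to0$. Under (C1) and (C2),*

$$\operatorname{Bias}\{\widehat m_n(x)\}=b_h(x)+O\Big(\frac1n\Big), \tag{4}$$

$$\operatorname{Var}\{\widehat m_n(x)\}=\frac{\sigma^2(x)}{nf(x)}\{\Pr(\mathcal K_{x,h}=x)\}^2+o\Big(\frac1n\Big). \tag{5}$$

The proof is in Section 5.1. When the ratios are unbounded in $\beta$, rare extreme values of $\widehat\beta$ can dominate the moments. The following complement says exactly what is then required.

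**Proposition 4.** *Assume (C2), and assume (C1) only for $|\beta-\beta_0|\le\eta$, where $\eta>0$. Put*

$$Q=\{\widehat m_n(x)-\widehat m_n^0(x)\}\,\mathbf 1\{|\widehat\beta-\beta_0|>\eta\}.$$

*Then (4) and (5) both hold if and only if $\mathbb EQ^2=o(1/n)$.*

### 3.3 Multivariate case

For a product of $d$ discrete associated kernels whose bandwidths all tend to zero,

$$\delta_h\le\sum_{k=1}^d\Pr(\mathcal K^{[k]}_{x_k,h_k}\ne x_k)\to0 .$$

The proofs use only that the kernel is a p.m.f. with $\delta_h\to0$. Theorems 1–3 and Proposition 4 therefore hold on $\mathbb N^d$ without change, with $\Pr(\mathcal K_{x,h}=x)=\prod_k\Pr(\mathcal K^{[k]}_{x_k,h_k}=x_k)$.

## 4 Applications

### 4.1 Discrete triangular kernels

The triangular kernel with arm $a\ge1$ (Kokonendji et al., 2007) has $K_{x,h}(x+j)$ proportional to $(a+1)^h-|j|^h$ for $|j|\le a$. Its normalizing constant is $1+O(h)$, so

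$$K_{x,h}(x+j)=h\log\frac{a+1}{|j|}+O(h^2),\qquad 1\le|j|\le a .$$

Thus $v_h$ has exact order $h$. Omitting terms with $x+j<0$, formula (4) becomes

$$\operatorname{Bias}\{\widehat m_n(x)\}=h\,\frac{r_0(x)}{f(x)}\sum_{1\le|j|\le a}f(x+j)\{\omega(x+j)-\omega(x)\}\log\frac{a+1}{|j|}+O\Big(h^2+\frac1n\Big).$$

These kernels also show that the rates in (C2) cannot be relaxed. Let $X$ be uniform on $\{x,x+1\}$ and $Y=1$. Take $r(x;\beta)=1$ and $r(x+1;\beta)=1/(1+\beta)$ for $|\beta|\le1/2$, with $\beta_0=0$ and $\widehat\beta$ independent of the sample. Then $\widehat m_n(x)=1+\widehat\beta w$, where $w$ is the total normalized weight of the data at $x+1$, and $\mathbb Ew\ge K_{x,h}(x+1)/2$.

Here $b_h(x)=\sigma^2(x)=0$, so (4) and (5) require $h\,\mathbb E\widehat\beta=O(1/n)$ and $h^2\,\mathbb E\widehat\beta^2=o(1/n)$. These hold for every sequence $h\to0$ only if (C2) does.

### 4.2 The published bias formula

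AKS use the differences $g^{(1)}(z)=\{g(z+1)-g(z-1)\}/2$ for $z\ge1$, $g^{(1)}(0)=g(1)-g(0)$, and $g^{(2)}=(g^{(1)})^{(1)}$. They state that

$$\operatorname{Bias}\{\widehat m_n(x)\}=c(x)\frac{v_h}2+O\Big(\frac1n\Big)+o(h),\qquad c=r_0\,\omega^{(2)}+2r_0\,\omega^{(1)}\frac{f^{(1)}}f . \tag{6}$$

For a direct counterexample, take $X$ uniform on $\{0,\dots,4\}$, $Y=1+\mathbf 1\{X=4\}$, $x=2$, and the triangular kernel with $a=1$. Use a constant start, so that neither side of (6) depends on $\widehat\beta$ or $\beta_0$. The estimator equals $1$ unless no $X_i$ lies in $\{1,2,3\}$, so its bias is exactly $-(2/5)^n$. However, $c(2)v_h/2=v_h/8\sim(h\log2)/4$. Hence (6) fails for $h=n^{-1/2}$.

The derivation of (6) relies on the rules

$$\begin{aligned}\mathbb E\,g(\mathcal K_{x,h})&=g(x)+\tfrac12v_h\,g^{(2)}(x)+o(h)\quad\text{for }g=f,\ \omega f,\\ (\omega f)^{(2)}(x)&=(\omega^{(2)}f+2\omega^{(1)}f^{(1)}+\omega f^{(2)})(x),\end{aligned} \tag{7}$$

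neither of which is valid in general on the integers.

**Proposition 5.**

*(i) Under the hypotheses of Theorem 3, formula (6) holds if and only if $b_h(x)=c(x)v_h/2+O(1/n)+o(h)$. In particular, it holds if $v_h=O(h)$ and (7) is satisfied.*

*(ii) Let $x\ge2$ and suppose that $v_h$ is not $o(h)$ as $h\to0$. Then (6) fails for some bandwidth sequence and some bounded $(X,Y)$, with a constant start.*

For the triangular kernel with $a=1$ and $x\ge1$, the correction is easy to display. Here $K_{x,h}(x\pm1)=v_h/2$. Adding the two terms in the numerator of (3) shows that (6) becomes true once $\omega^{(2)}(x)$ is replaced by

$$\frac{f(x+1)+f(x-1)}{2f(x)}\,\{\omega(x+1)-2\omega(x)+\omega(x-1)\}.$$

## 5 Proofs

Write $\|U\|=(\mathbb E|U|^2)^{1/2}$. An average $\bar U$ of $n$ independent copies of $U$ satisfies $\|\bar U-\mathbb EU\|\le\|U\|/\sqrt n$. Hoeffding's (1963) inequality states that a sum $S$ of $k$ independent $[0,1]$-valued variables satisfies $\Pr(|S-\mathbb ES|\ge s)\le2e^{-2s^2/k}$ for $s>0$.

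### 5.1 Proof of Theorems 1, 2 and 3

Theorem 2 is the case $\mathcal B=\{\beta_0\}$ of Theorem 3, with $\dot T=0$ and $H=|T(\beta_0)|$. Theorem 1 is the further case $r_0=1$. So we prove Theorem 3, and we may assume $H\ge1$.

Put $K_i=K_{x,h}(X_i)$, $T_i=T_i(\beta_0)$, $\widehat T_i=T_i(\widehat\beta)$ and

$$D=\frac1n\sum_iK_i,\qquad\mu=\mathbb EK_1,\qquad\theta=\frac{\mathbb E(K_1T_1)}\mu=m(x)+b_h(x).$$

By (1) and (2), $\mu\to f(x)>0$ and $\theta\to m(x)$. Since $D\,\widehat m_n(x)=n^{-1}\sum_iK_i\widehat T_i$, even when $D=0$, we have the exact identity

$$\widehat m_n(x)-\theta=\underbrace{\frac1{n\mu}\sum_iK_i(T_i-\theta)}_{L}+\underbrace{\frac1{n\mu}\sum_iK_i(\widehat T_i-T_i)}_{P}+\underbrace{\Big(1-\frac D\mu\Big)\{\widehat m_n(x)-\theta\}}_{R}. \tag{8}$$

We show that $L$ carries the variance, while $P$ and $R$ have mean $O(1/n)$ and norm $o(n^{-1/2})$.

*The term $L$.* It is an average of centred i.i.d. variables. Separating $X_1=x$ from $X_1\neq x$ gives

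$$n\mu^2\operatorname{Var}(L)=\mathbb E\{K_1^2(T_1-\theta)^2\}=K_{x,h}(x)^2f(x)\{\sigma^2(x)+b_h(x)^2\}+O(\delta_h^2).$$

So $\operatorname{Var}(L)$ has the expansion (5), and $\|L\|=O(n^{-1/2})$.

*The term $P$.* Let $u=\widehat\beta-\beta_0$ and $t=\min(1,|u|)$. Considering $|u|\le1$ and $|u|>1$ in turn, (C1) gives

$$|\widehat T_i-T_i|\le2tH_i,\qquad|\widehat T_i-T_i-\dot T_i^\top u|\le3tH_i|u| . \tag{9}$$

With $\bar H=n^{-1}\sum_iH_i$, we have $t\bar H\le|u|\,\mathbb EH+|\bar H-\mathbb EH|$. Hence $\|t\bar H\|=O(n^{-1/2})$ by (C2).

By (2), only indices with $X_i\ne x$ contribute to $P$, and these have $K_i\le\delta_h$. The first bound in (9) therefore yields

$$\|P\|\le2\delta_h\|t\bar H\|/\mu=o(n^{-1/2}).$$

Put $W=n^{-1}\sum_iK_i\dot T_i$. The second bound in (9) gives $|\mu P-W^\top u|\le3t\bar H|u|$. By Cauchy–Schwarz and (C2),

$$\mu|\mathbb EP|\le|\mathbb EW|\,|\mathbb Eu|+\|W-\mathbb EW\|\,\|u\|+3\|t\bar H\|\,\|u\|=O(1/n).$$

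*The term $R$.* Let $G=\{|D-\mu|\le n^{-1/4}\}$. For large $n$ we have $|1-D/\mu|\le1/2$ on $G$. There (8) gives $|\widehat m_n(x)-\theta|\le2|L+P|$, and so

$$|R|\le(2/\mu)\,|D-\mu|\,|L+P|\quad\text{on }G.$$

Both $\|D-\mu\|$ and $\|L+P\|$ are $O(n^{-1/2})$. Thus $\mathbb E|R\mathbf 1_G|=O(1/n)$ by Cauchy–Schwarz, and $\|R\mathbf 1_G\|=O(n^{-3/4})$ by the definition of $G$.

Off $G$ we use $|\widehat m_n(x)|\le\max_iH_i$, which gives $|R|\le C\sum_iH_i$ for a constant $C$. For $n\ge3$ and each $i$, the event $G^c$ implies $|\sum_{j\ne i}(K_j-\mu)|\ge n^{3/4}/2$. The latter event is independent of $H_i$, and has probability at most $2e^{-\sqrt n/2}$ by Hoeffding's inequality. Hence

$$\|R\mathbf 1_{G^c}\|\le\sqrt2\,Cn\,\|H\|\,e^{-\sqrt n/4}=O(1/n).$$

Taking expectations in (8) now gives (4). The standard deviations of $\widehat m_n(x)$ and $L$ differ by at most $\|P+R\|=o(n^{-1/2})$, which gives (5). ∎

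### 5.2 Proof of Proposition 4

Let $A=\{|u|>\eta\}$. By (C2), both $\Pr(A)$ and $\mathbb E(|u|\mathbf 1_A)$ are $O(1/n)$. Replacing $\widehat\beta$ by $\beta_0$ on $A$ therefore preserves (C2), and Theorem 3 applies to the resulting estimator $m^*=\widehat m_n(x)-Q$. Moreover,

$$|\mathbb EQ|\le\|Q\|\Pr(A)^{1/2}. \tag{10}$$

If $\|Q\|=o(n^{-1/2})$, then $\mathbb EQ=o(1/n)$, so adding $Q$ to $m^*$ preserves (4) and (5).

For the converse, put $L_0=\{nf(x)\}^{-1}\sum_i\mathbf 1\{X_i=x\}\epsilon_i$. By (1) and (2), the centred variable $K_1(T_1-\theta)/\mu$ tends to $\mathbf 1\{X_1=x\}\epsilon_1/f(x)$ in mean square. With Section 5.1, this gives

$$\|m^*-\mathbb Em^*-L_0\|=o(n^{-1/2}).$$

By the central limit theorem, the nonnegative variables $nL_0^2$ converge in law, and their means equal that of the limit. Such a sequence is uniformly integrable (Billingsley, 1999, Theorem 3.6). Hence $\|(m^*-\mathbb Em^*)\mathbf 1_A\|=o(n^{-1/2})$.

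If $\widehat m_n(x)$ satisfies (5), then $\|Q\|<\infty$ for large $n$. By (10) and Cauchy–Schwarz,

$$o(1/n)=\operatorname{Var}(Q)+2\operatorname{Cov}(m^*,Q)\ge\{1-\Pr(A)\}\|Q\|^2-o(n^{-1/2})\|Q\| .$$

This forces $\|Q\|=o(n^{-1/2})$. ∎

### 5.3 Proof of Proposition 5

(i) The equivalence follows at once from (4). Under (7),

$$\mu\,b_h(x)=r_0(x)\{\mathbb E(\omega f)(\mathcal K_{x,h})-\omega(x)\,\mathbb Ef(\mathcal K_{x,h})\}=f(x)c(x)\frac{v_h}2+o(h).$$

Divide by $\mu\to f(x)$ and use $v_h=O(h)$.

(ii) Choose $h(n)\to0$ with $nh\to\infty$ and with $v_h/h$ bounded away from zero. Take $Y=1+\mathbf 1\{X=x+2\}$ and a constant start, so that $c(x)=1/4$ and $b_h(x)=K_{x,h}(x+2)f(x+2)/\mu$. For $\lambda=1,2$, choose a p.m.f. with support $\{0,\dots,x+2\}$ and $f(x+2)=\lambda f(x)$. If (6) held for both, part (i) would give

$$K_{x,h}(x+2)\{\lambda+o(1)\}=v_h/8+o(h),\qquad\lambda=1,2 .$$

Subtracting gives $K_{x,h}(x+2)=o(h)$. Then $v_h=o(h)$, a contradiction. ∎
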